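\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\einit}{\varepsilon_{\mathrm{init}}}
\newcommand{\escore}{\varepsilon_{\mathrm{score}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Support Robustness under Diffusion Guidance without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guidance changes the law sampled by a diffusion model, and one would like to know that it
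does not push samples off the support of the requested class. Cao, Wu and Chandramoorthy
proved this for mixtures with disjoint compact convex supports and a target density bounded
from below. They conjectured that convexity is unnecessary.

We prove the conjecture for the guided DDIM flow, for every data distribution in which the
class has positive weight. Almost every trajectory converges to a point of the target
support, and the distance at the stopping time obeys a bound of optimal order. After
discretization the conjecture has a threshold. Steps of size $o((T-t)^2)$ preserve it for all
bounded data, whereas steps of order $(T-t)^2$ can send an open set of initial points off the
support. We also prove a high-probability bound for DDIM on standard grids, almost sure
convergence of discretized DDPM without convexity, and a guarantee for DDPM under $L^2$ score
errors measured along the forward process.
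\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model turns Gaussian noise into data by following the scores of noisy versions
of the data distribution \cite{ho,ddim,song}. To produce samples with a given label,
\emph{diffusion guidance} \cite{dhariwal,cfg} adds to the score $\gamma$ times the gradient
of the log-probability of that label. The choice $\gamma=1$ gives the conditional reverse
process. Practitioners take $\gamma>1$, and the sampler then no longer reverses the forward
process.

Cao, Wu and Chandramoorthy \cite{cwc} showed that the guided sampler still approaches the
support of the target class, a property called \emph{support robustness}. They treat the
deterministic sampler (DDIM) and the stochastic sampler (DDPM), in continuous time and under
an exponential integrator. They assume exact scores, component densities with pairwise
disjoint compact convex supports, and a positive lower bound on the target density. Their
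conclusion is that the distance to the target support tends to zero. These assumptions
exclude data on manifolds, classes made of several clusters, and classes that overlap.
Non-convex supports and $L^2$ score errors are left open in \cite{cwc}. This leads to the
question studied here.

\begin{center}
\emph{Which assumptions on the data and on the sampler does support robustness need?}
\end{center}

\subsection{Main contributions}

Let $K\subseteq\R^d$ be the support of the target class, $w$ its weight, and $T$ the terminal
time.

\begin{itemize}
\item \textbf{The DDIM flow needs only $w>0$.} For every data distribution and every
$\gamma\ge1$, almost every trajectory converges to a point of $K$. At noise level $\sigma$ the
distance to the rescaled support is $O(\sigma(\sqrt d+\sqrt{\gamma\log(1/w)}))$ with high
probability (Theorem~\ref{thm:ode}). The exceptional null set cannot be removed, and this
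order cannot be improved.

\item \textbf{Discretized DDIM has a step-size threshold.} Almost everywhere convergence holds
for all bounded data when the steps are $o((T-t)^2)$. For each $\gamma\ge6$ it can fail with
steps of order $(T-t)^2$, in an example that meets every assumption of \cite{cwc} except
convexity of $K$ (Theorem~\ref{thm:threshold}). With early stopping at $T-\delta$, a number of
steps polylogarithmic in $1/\delta$ suffices for the high-probability bound
(Theorem~\ref{thm:finite}).

\item \textbf{Discretized DDPM needs neither convexity nor exact scores.} On geometric grids
with relative step of order $1/\gamma$, it approaches $K$ almost surely for all bounded data
(Theorem~\ref{thm:ddpm}). A quantitative guarantee holds under $L^2$ score errors measured
along the forward process (Theorem~\ref{thm:learned}).
\end{itemize}

Theorems~\ref{thm:ode}, \ref{thm:threshold} and~\ref{thm:ddpm} contain the corresponding
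theorems of \cite{cwc} as special cases.

\subsection{Related works}

\paragraph{Support of guided samplers.}
Chidambaram et al.\ \cite{chid} analyzed one-dimensional mixtures. Azangulov et al.\
\cite{azan} proved support recovery for the continuous-time guided SDE with any compactly
supported data, so that case is already known without convexity. Their proof uses Girsanov's
theorem and does not apply to the ODE. For the ODE, Liu and Zuazua \cite{lz} describe the
small-noise dynamics by a differential inclusion. They prove endpoint convergence for finite
configurations and, for nested supports, confine off-target equilibria to points with several
nearest target points. Cai, Su and Wang \cite{csw} prove stagewise attraction and absorption
estimates, following the unguided analysis of Wan et al.\ \cite{wan}. To our knowledge, almost
everywhere convergence of the guided ODE to a general target support has not been proved
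before.

\paragraph{The law of the guided process.}
Our starting identity \eqref{eq:key} is known. It underlies the Feynman--Kac correctors of
Skreta et al.\ \cite{skreta}, and Jiang and Ma \cite{jm} integrate it along the guided ODE to
obtain the density at a fixed positive noise level. We combine its sign with the fact that a
class probability is at most one. This gives a comparison that is uniform up to the terminal
time, which we then extend to discrete steps. The It\^o identity used for
Theorem~\ref{thm:learned} is from \cite{azan}. A comparison of path laws like
\eqref{eq:path} appears in \cite{direct}, in a setting with a bounded log-density ratio.

\paragraph{Discretization and score errors.}
Zhang \cite{zhang} shows in a Gaussian model that guidance stiffens the terminal dynamics.
Luo, Yao and Li \cite{luo} show that it can activate otherwise harmless score errors. We borrow
three ideas from the unguided theory: the Girsanov analysis of \cite{chen,benton}, the tracking
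of density ratios on a typical set from \cite{li}, and the view of denoising as descent on a
smoothed squared distance from \cite{py}.

\subsection{Organization}
Section~\ref{sec:background} defines the samplers. Sections~\ref{sec:ddim} and~\ref{sec:ddpm}
state the results for DDIM and DDPM and explain the ideas behind them.
Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius
norm. The standard Gaussian law on $\R^d$ and its density are both denoted by $\pi_d$, and
$Z\sim\pi_d$. We identify a density with its measure, and $\Psi_\#$ is push-forward by $\Psi$.
The letter $C$ denotes absolute constants that may change from line to line.

\section{Background}\label{sec:background}

\subsection{Score-based diffusion models}

The forward process is $\dd y_t=-y_t\,\dd t+\sqrt2\,\dd W_t$ with $y_0\sim p_0$. Thus $y_t$ has
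the law of $\lambda_ty_0+\sigma_tZ$, where $\lambda_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, and $Z$
is independent of $y_0$. For $t>0$ this law has a positive real-analytic density $p_t$,
whatever $p_0$ is. The time reversal $x_t=y_{T-t}$ solves
$\dd x_t=(x_t+2\nabla\log p_{T-t}(x_t))\,\dd t+\sqrt2\,\dd B_t$; see \cite{song}.

\subsection{Controllable generation with diffusion guidance}

We require only that the target label has positive probability.

\begin{ass}\label{ass:target}
$p_0=w\mu+(1-w)\mu'$, where $w\in(0,1]$ and $\mu,\mu'$ are Borel probability measures on
$\R^d$.
\end{ass}

Here $\mu$ is the law of the target class and $K=\supp\mu$. Let $q_t$ be the density of $y_t$
when $y_0\sim\mu$. The probability of the target label given $y_t=x$ is
$h_t(x)=wq_t(x)/p_t(x)\in(0,1]$. Throughout, $\gamma\ge1$, and the guided score is
\[
S_t=\nabla\log p_t+\gamma\nabla\log h_t=\gamma\nabla\log q_t-(\gamma-1)\nabla\log p_t .
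\]
On $0\le t<T$, guided DDIM and guided DDPM are respectively
\begin{align}
\dd x_t&=(x_t+S_{T-t}(x_t))\,\dd t,\label{eq:ode}\\
\dd x_t&=(x_t+2S_{T-t}(x_t))\,\dd t+\sqrt2\,\dd B_t.\label{eq:sde}
\end{align}
Take a grid $0=t_0<t_1<\cdots<T$ with steps $\Delta_k=t_{k+1}-t_k$. The exponential integrators
studied in \cite{cwc} are
\begin{align}
\hat x_{k+1}&=e^{\Delta_k}\hat x_k+(e^{\Delta_k}-1)S_{T-t_k}(\hat x_k),\label{eq:dode}\\
\hat x_{k+1}&=e^{\Delta_k}\hat x_k+2(e^{\Delta_k}-1)S_{T-t_k}(\hat x_k)
+\sqrt{e^{2\Delta_k}-1}\,Z_k,\label{eq:dsde}
\end{align}
with independent $Z_k\sim\pi_d$.

Two quantities appear in the bounds. The first measures the effect of starting from $\pi_d$.
For $M\ge1$, set
\[
\cR(x)=\frac{\pi_d(x)}{q_T(x)h_T(x)^{\gamma-1}},\qquad \einit(M)=\P(\cR(Z)>M).
\]
Always $\einit(M)\to0$ as $M\to\infty$. For bounded data and $T$ of logarithmic size one can
take $M=e\,w^{1-\gamma}$, by Lemma~\ref{lem:init}. The second is a tube around the rescaled
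support. For $u>0$, set
\[
\cT_t(M,u)=\Big\{x:\dist(x,\lambda_tK)\le\sigma_t\big(\sqrt d+\sqrt{2\log M+2u}\big)\Big\}.
\]
Gaussian concentration of $\|Z\|$ gives
\begin{equation}\label{eq:tube}
q_t\big(\cT_t(M,u)^c\big)\le e^{-u}/M .
\end{equation}

\section{Results for DDIM}\label{sec:ddim}

\subsection{Summary of main results}

In the first theorem the data may be singular or unbounded, and the classes may overlap.

\begin{thm}\label{thm:ode}
Under Assumption~\ref{ass:target}, the solutions of \eqref{eq:ode} satisfy the following.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $x_0$, the limit $x_T=\lim_{t\to T^-}x_t$ exists and lies
in $K$. Moreover, as $t\to T^-$,
\[
\|x_t-x_T\|=O\Big(\sqrt{(T-t)\log\log\tfrac1{T-t}}\Big).
\]
\item[(b)] Let $x_0\sim\pi_d$. For all $M\ge1$, $u>0$, $\delta\in(0,T]$ and Borel sets $A$,
\[
\P\big(x_{T-\delta}\notin\cT_\delta(M,u)\big)\le e^{-u}+\einit(M),\qquad
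\P(x_T\in A)\le M\mu(A)+\einit(M).
\]
In particular, the law of $x_T$ is absolutely continuous with respect to $\mu$.
\item[(c)] If $K$ is compact and convex, then $\dist(x_t,K)\to0$ for every $x_0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:ode}.\end{proof}

\begin{rem}[Sharpness]\label{rem:sharp}
If $\mu$ and $\mu'$ are symmetric about the origin and $0\notin K$, then $x_t\equiv0$ is a
solution. So the null set in (a) is unavoidable. With $M=e\,w^{1-\gamma}$ and fixed $u$, the
tube in (b) has radius $O(\sigma_\delta(\sqrt d+\sqrt{\gamma\log(1/w)}))$. For all $d$,
$\delta$, $\gamma\ge2$ and $w\le1/3$, there is a two-point distribution for which the distance
has this order with probability at least an absolute constant, for all large $T$. The example
is in Appendix~\ref{pf:sharp}.
\end{rem}

For the discrete samplers we use bounded data and the step-size condition of
\cite{benton,cwc}.

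\begin{ass}\label{ass:bounded}
$\supp p_0\subseteq\{y:\|y\|\le R\}$ for some $R>0$.
\end{ass}

\begin{ass}\label{ass:grid}
For some $\kappa\in(0,1)$, every step satisfies $\Delta_k\le\kappa\min\{1,T-t_{k+1}\}$.
\end{ass}

An example is the \emph{geometric grid} $\Delta_k=\frac\kappa2\min\{1,T-t_k\}$.

\begin{thm}\label{thm:threshold}
Consider \eqref{eq:dode} on an infinite grid with $t_k\to T$, under
Assumptions~\ref{ass:target} and~\ref{ass:bounded}.
\begin{enumerate}
\item[(a)] If $\Delta_k/(T-t_k)^2\to0$, then $\dist(\hat x_k,K)\to0$ for Lebesgue-almost every
$\hat x_0$.
\item[(b)] For every $\gamma\ge6$ there are $c_*\in(0,\infty)$ and a mixture $p_0$ of uniform
distributions on five disjoint discs in $\R^2$, two of which form $K$, with the following
property. On every grid with $\Delta_k/(T-t_k)^2\to c_*$, there is a non-empty open set of
initial points for which $\hat x_k\to0$, although $\dist(0,\supp p_0)=1$.
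\item[(c)] If $K$ is convex and Assumption~\ref{ass:grid} holds with $\kappa\le1/(4\gamma)$,
then $\dist(\hat x_k,K)\to0$ for every $\hat x_0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:threshold}.\end{proof}

\begin{rem}
For any $\kappa\in(0,1)$, the grid
$\Delta_k=\min\{c_*(T-t_k)^2,\frac\kappa2,\frac\kappa2(T-t_k)\}$ satisfies
Assumption~\ref{ass:grid} and the hypothesis of (b). Hence the discretized DDIM theorem of
\cite{cwc} is false without convexity, even if a null set of initial points is discarded.
\end{rem}

The failure in (b) has positive probability, but that probability may be small. With early
stopping, standard grids recover the bound of Theorem~\ref{thm:ode}(b). For $\delta\in(0,1]$,
write $\Theta=1+T+\log(1/\delta)$.

\begin{thm}\label{thm:finite}
There is an absolute constant $c_0>0$ with the following property. Let
Assumptions~\ref{ass:target}--\ref{ass:grid} hold, let $t_N=T-\delta$ with $N\ge1$ and
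$\delta\in(0,1]$, and run \eqref{eq:dode} from $\hat x_0\sim\pi_d$. For $M\ge1$ and $u>0$, put
\[
\Lambda_0=d\log(e+R^2/\delta)+\log(MN/w)+u .
\]
If $\kappa\le c_0/(\gamma^3\Lambda_0^2\Theta)$, then
$\P(\hat x_N\notin\cT_\delta(M,u))\le3e^{-u}+\einit(M)$.
\end{thm}
\begin{proof}See Appendix~\ref{pf:finite}.\end{proof}

The geometric grid has $N=O(\Theta/\kappa)$. With $M$ and $T$ from Lemma~\ref{lem:init}, it is
therefore enough to take $\gamma^3(d+\gamma\log(1/w)+u)^2$ steps, up to logarithmic factors.
This number does not depend on the shape of the supports or on their separation.

\subsection{Intuition: comparing densities}\label{sec:reform}

The proof in \cite{cwc} shows that the drift decreases the distance to $K$. This can fail near
points that have several nearest points in $K$. We show instead that only little probability
mass can stay away from $K$.

Write $\nu=p_0$. As in \cite{cwc}, set $z_t=e^{T-t}x_t$. The noise variance in these
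coordinates is $s=s(t)=e^{2(T-t)}-1$, which decreases from $s_0=s(0)$ to $0$. Let
$f_s=\mu*\mathcal N(0,sI)$ and $g_s=\nu*\mathcal N(0,sI)$, and define
\[
\rho_s=f_s\,(wf_s/g_s)^{\gamma-1},\qquad U_s=\log\rho_s,\qquad v_s=s\nabla U_s .
\]
The densities $f_s$, $g_s$ and $\rho_s$ are $q_{T-t}$, $p_{T-t}$ and
$q_{T-t}h_{T-t}^{\gamma-1}$ in the new coordinates. Since $\nu\ge w\mu$,
\begin{equation}\label{eq:order}
\rho_s\le f_s\le g_s/w .
\end{equation}
We have $S_{T-t}(x)=e^{T-t}\nabla U_s(z)$, so \eqref{eq:ode} becomes
$\dot z_t=\frac12|\dot s|\nabla U_s(z_t)$.

Both $\log f_s$ and $\log g_s$ solve $2\partial_s\psi=\Delta\psi+\|\nabla\psi\|^2$. Expanding
$\|\nabla U_s\|^2$ gives the identity of \cite{skreta,jm}:
\begin{equation}\label{eq:key}
\Delta U_s+\|\nabla U_s\|^2-2\partial_sU_s
=\gamma(\gamma-1)\|\nabla\log f_s-\nabla\log g_s\|^2\ge0 .
\end{equation}
The sign means that the flow carries $\rho_{s_0}$ to a density below $\rho_s$, and hence below
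$f_s$. As $s\to0$, the latter concentrates on $K$, whatever the shape of $K$.

For the discrete samplers, put $s_k=s(t_k)$, $\hat z_k=e^{T-t_k}\hat x_k$ and
$a_k=(1-e^{-\Delta_k})/\sigma_{T-t_k}^2\in(0,1)$. Then \eqref{eq:dode} reads
\begin{equation}\label{eq:zstep}
\hat z_{k+1}=\Psi_k(\hat z_k),\qquad\Psi_k(z)=z+a_kv_{s_k}(z).
\end{equation}
Direct computation gives $s_k-s_{k+1}=(1+e^{-\Delta_k})a_ks_k$. Since
$1-e^{-\Delta_k}\le a_k$, it follows that
\begin{equation}\label{eq:steps}
2a_k-a_k^2\le1-\frac{s_{k+1}}{s_k}\le2a_k,\qquad
a_k\le\log\frac{s_k}{s_{k+1}},\qquad
\frac{a_k}{s_k}\le\frac1{s_{k+1}}-\frac1{s_k}.
\end{equation}
In particular, $\sum_ka_k=\infty$ when $t_k\to T$. Also $\sigma_t^2\ge\frac12\min\{1,t\}$, so
Assumption~\ref{ass:grid} gives
\begin{equation}\label{eq:kappa}
a_k\le\Delta_k/\sigma_{T-t_k}^2\le2\kappa .
\end{equation}

On a bounded set, a sufficiently small step weakens the density comparison by a factor
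$\exp(O(a_k^2/s_k^2))$. If $a_k=o(s_k)$, the accumulated factor is $\exp(o(1/s_k))$, and the
Gaussian tail of $f_{s_k}$ absorbs it. If $a_k/s_k\to\alpha>0$, then $\hat z_k/s_k$ performs, in
the limit, gradient ascent with the fixed step $\alpha$. That iteration can have an attracting
cycle. This is the source of the threshold in Theorem~\ref{thm:threshold}.

\section{Results for DDPM}\label{sec:ddpm}

\subsection{Summary of main results}

The continuous-time case is covered by \cite{azan}, so we turn to the discrete sampler. In the
next theorem $\kappa$ stays fixed as $t_k\to T$.

\begin{thm}\label{thm:ddpm}
Let Assumptions~\ref{ass:target}--\ref{ass:grid} hold with $\kappa\le1/(4\gamma)$, and let
$t_k\to T$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\inf_k\Delta_k/(T-t_k)^\beta>0$ for some $\beta\in[1,2)$;
\item[(ii)] $K$ is convex.
\end{enumerate}
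Then, for every $\hat x_0$, the iterates \eqref{eq:dsde} satisfy $\dist(\hat x_k,K)\to0$ almost
surely.
\end{thm}
\begin{proof}See Appendix~\ref{pf:ddpm}.\end{proof}

The geometric grid satisfies (i) with $\beta=1$. The admissible $\kappa$ depends only on
$\gamma$, whereas in \cite{cwc} it also depends on $p_0$ and $T$.

Next, replace $S_{T-t_k}$ in \eqref{eq:dsde} by a measurable estimate $\hat S_k$, and set
\[
\escore^2=\sum_{k<N}\Delta_k\,\|\hat S_k-S_{T-t_k}\|_{L^2(q_{T-t_k})}^2 .
\]
This error is measured along the forward process of the target class. Since $q_t\le p_t/w$, it
is at most $1/w$ times the same sum under the unconditional marginals $p_t$. By the triangle
inequality it is controlled by the separate $L^2$ errors of the score and the guidance term.

\begin{thm}\label{thm:learned}
Let Assumptions~\ref{ass:target}--\ref{ass:grid} hold with $\kappa\le1/8$, and let
$t_N=T-\delta$ with $\delta\in(0,1]$. Start both the exact process \eqref{eq:sde} and the scheme
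\eqref{eq:dsde} with scores $\hat S_k$ from $\pi_d$. For $M\ge1$, put $L=1+\log(M/w)$ and
\[
\mathcal E=\einit(M)+2\sqrt M\,\escore+C\gamma L\sqrt{\kappa(d+L)\Theta}.
\]
Then the total variation distance between the laws of $\hat x_N$ and $x_{T-\delta}$ is at most
$\mathcal E$. Moreover, for every $u>0$,
\[
\P\big(\hat x_N\notin\cT_\delta(M,u)\big)\le e^{-u}+\mathcal E .
\]
\end{thm}
\begin{proof}See Appendix~\ref{pf:learned}.\end{proof}

\begin{rem}
For DDPM, this answers the question on $L^2$ errors raised in \cite{cwc}. With
$M=e\,w^{1-\gamma}$, the discretization term is polynomial in $\gamma$, while the score error is
multiplied by a constant times $w^{-(\gamma-1)/2}$. We do not claim that this factor is optimal.
\end{rem}

\subsection{Intuition: the role of the noise}

In the coordinates of Section~\ref{sec:reform}, \eqref{eq:dsde} reads
\begin{equation}\label{eq:zsde}
\hat z_{k+1}=\hat z_k+2a_kv_{s_k}(\hat z_k)+\xi_k,\qquad\xi_k=\sqrt{s_k-s_{k+1}}\,Z_k .
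\end{equation}
The drift contracts a smoothed squared distance to $K$, up to an error given by the trace of the
posterior covariance. This trace is large near points with several nearest points in $K$. But it
equals $s_k$ times the divergence of the posterior mean, which is a bounded vector field.
Integration by parts against the noise of the previous step shows that its expectation is small.
This gives Theorem~\ref{thm:ddpm}.

For Theorem~\ref{thm:learned}, the obstacle noted in \cite{cwc} is that the guided process does
not have the marginals on which the scores are trained. However, its path law has density at
most $\cR(x_0)$ with respect to the conditional reverse process, for every stopping time
$T-\delta$. Errors can therefore be transferred from one process to the other.

\section{Discussion}\label{sec:discussion}

For the guided flow, support robustness from almost every initial point follows from
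$p_0\ge w\mu$ alone. The geometry of $K$ matters for exceptional initial points and for
discretization. Three questions are not settled here.

\begin{itemize}
\item \textbf{The range of the DDIM counterexample.} Theorem~\ref{thm:threshold}(b) uses
$\gamma\ge6$ and steps of order $(T-t_k)^2$. We do not determine whether almost everywhere
convergence can fail for $\gamma$ close to $1$, or on an infinite geometric grid.
\item \textbf{DDPM on arbitrary grids.} For non-convex $K$, Theorem~\ref{thm:ddpm} uses a lower
bound on the steps. We do not know whether it is needed.
\item \textbf{Learned scores for DDIM.} The comparison for DDIM involves the Jacobian of the
drift, which an $L^2$ error bound does not control.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{azan} I.~Azangulov, P.~Potaptchik, Q.~Li, E.~Aamari, G.~Deligiannidis and J.~Rousseau.
Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.
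\bibitem{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear
convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{burk} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals.
\emph{Ast\'erisque} 157--158 (1988), 75--94.
\bibitem{csw} J.-F.~Cai, Z.~Su and C.~Wang. Particle dynamics of flow matching and
classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947.
\bibitem{cwc} R.~Cao, Y.~Wu and N.~Chandramoorthy. On the robustness of distribution support
under diffusion guidance. arXiv:2605.07220.
\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang. Sampling is as easy as
learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.
\bibitem{chid} M.~Chidambaram, K.~Gatmiry, S.~Chen, H.~Lee and J.~Lu. What does guidance do? A
fine-grained analysis in a simple setting. NeurIPS, 2024.
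\bibitem{direct} \emph{Classifier-free guidance by direct conditional denoising regression and
its guidance scale.} arXiv:2612.34374.
\bibitem{dhariwal} P.~Dhariwal and A.~Nichol. Diffusion models beat GANs on image synthesis.
NeurIPS, 2021.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS,
2020.
\bibitem{cfg} J.~Ho and T.~Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.
\bibitem{jm} E.~Jiang and Z.~Ma. Analytic distribution of classifier-free guidance for schedule
design. arXiv:2607.19725.
\bibitem{li} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for the probability
flow ODEs of diffusion models. arXiv:2408.02320.
\bibitem{lz} K.~Liu and E.~Zuazua. Convergence of singular dynamics driven by mixed logarithmic
heat gradients. arXiv:2605.12231.
\bibitem{luo} P.~Luo, Y.~Yao and B.~Li. Guidance-induced activation of score estimation errors
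in diffusion models. arXiv:2611.28451.
\bibitem{py} F.~Permenter and C.~Yuan. Interpreting and improving diffusion models from an
optimization perspective. ICML, 2024.
\bibitem{skreta} M.~Skreta et al. Feynman--Kac correctors in diffusion: annealing, guidance, and
product of experts. arXiv:2503.02819.
\bibitem{ddim} J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. ICLR, 2021.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole.
Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{wan} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang. Elucidating flow matching ODE dynamics with
respect to data geometries and denoisers. arXiv:2412.18730.
\bibitem{zhang} S.~Zhang. Guidance breaks the fitted operator: a terminal-fitted repair for
classifier-free guidance. arXiv:2607.07665.
\end{thebibliography}

\appendix

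\section{Technical lemmas}

For $m\in\{\mu,\nu\}$, define the smoothed squared distance
\[
Q^m_s(z)=-2s\log\int e^{-\|y-z\|^2/(2s)}\,m(\dd y).
\]
Let $\E^m_{s,z}$ denote expectation under the posterior law of $y$, which is proportional to
$e^{-\|y-z\|^2/(2s)}m(\dd y)$. Put $F^m_s(z)=\E^m_{s,z}[y-z]$, and let $\Sigma^m_s(z)$ be the
posterior covariance. Then
\[
v_s=\gamma F^\mu_s-(\gamma-1)F^\nu_s .
\]
Under Assumption~\ref{ass:bounded}, both posterior means have norm at most $R$, so
\begin{equation}\label{eq:bdd}
\|z+v_s(z)\|\le2\gamma R .
\end{equation}

\begin{lem}[Smoothed distance]\label{lem:Q}
Under Assumption~\ref{ass:target}, the following hold.
\begin{enumerate}
\item[(i)] $\nabla Q^m_s=-2F^m_s$ and $\nabla F^m_s=\Sigma^m_s/s-I$. Hence
$\nabla^2Q^m_s\preceq2I$.
\item[(ii)] $\dist(z,\supp m)^2\le\E^m_{s,z}\|y-z\|^2=\|F^m_s\|^2+\tr\Sigma^m_s\le Q^m_s$, and
$\E^m_{s,z}\|y-z\|^4\le(Q^m_s+3s)^2$.
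\item[(iii)] $\sqrt{Q^m_s(z)}$ is $1$-Lipschitz in $z$ and non-decreasing in $s$.
\item[(iv)] $Q^\nu_s\le Q^\mu_s+2s\log(1/w)$.
\item[(v)] If $K$ is compact, then $\omega(s):=\max_KQ^\mu_s\to0$ as $s\to0$, and
$Q^\mu_s-\dist(\cdot,K)^2\le2\sqrt{\omega(s)Q^\mu_s}$.
\item[(vi)] For integers $n\ge1$, $\|\nabla\log f_s\|_{L^{2n}(f_s)}^2\le(d+2n)/s$. The same
holds for $g_s$.
\end{enumerate}
\end{lem}

\begin{lem}[One step of the density comparison]\label{lem:density}
Let $\Lambda\ge d$, $0<a\le1/(16\gamma\Lambda)$, and $s'=(1-c)s$ with $2a-a^2\le c\le2a$. Put
$\Psi(z)=z+av_s(z)$ and $\cG(s,\Lambda)=\{z:\max(Q^\mu_s(z),Q^\nu_s(z))\le\Lambda s\}$. Then
\[
\Psi_\#\big(\mathbf 1_{\cG(s,\Lambda)}\,\rho_s\big)\le\exp(C\gamma^3a^2\Lambda^2)\,\rho_{s'} .
\]
\end{lem}

\begin{lem}[One step of contraction]\label{lem:contract}
Let $K$ be compact. Put $\chi=0$ if $K$ is convex and $\chi=1$ otherwise, and let
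$\bar\omega(s)=2\gamma^2\omega(s)+2\gamma s\log(1/w)$. For $0<s'\le s$, $0\le b\le1/\gamma$ and
$z,\xi\in\R^d$,
\[
Q^\mu_{s'}(z+bv_s+\xi)\le\Big(1-\frac b2\Big)Q^\mu_s+b\,\bar\omega(s)
+\chi\gamma b\tr\Sigma^\mu_s-2\langle F^\mu_s-bv_s,\xi\rangle+\|\xi\|^2,
\]
where functions without an argument are evaluated at $z$.
\end{lem}

\begin{lem}[A recursion]\label{lem:rec}
Suppose $u_k\ge0$ and $u_{k+1}\le(1-b_k/2)u_k+b_k\epsilon_k+r_k$, where $b_k\in[0,1]$,
$\sum b_k=\infty$, $\epsilon_k\to0$, and $\sum r_k$ converges. Then $u_k\to0$.
\end{lem}

\begin{lem}[Initialization]\label{lem:init}
Under Assumptions~\ref{ass:target} and~\ref{ass:bounded}, if
$e^T\ge2\gamma(R+\sqrt d+\sqrt{2u})^2$, then $\einit(e\,w^{1-\gamma})\le e^{-u}$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:Q}}

Part (i) follows by differentiating under the integral.

For (ii), let $X=\|y-z\|^2/s$ and $Q=Q^m_s(z)$. By the definition of the posterior,
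$\E^m_{s,z}e^{X/2}=e^{Q/(2s)}$. Jensen's inequality gives $\E^m_{s,z}X\le Q/s$. By Markov's
inequality, $X>Q/s+u$ has posterior probability at most $e^{-u/2}$. Hence
$\E^m_{s,z}(X-Q/s)_+^2\le8$, which gives the fourth-moment bound. The lower bound holds because
the posterior is carried by $\supp m$.

For (iii), parts (i) and (ii) give $\|\nabla Q^m_s\|^2\le4Q^m_s$, which is the Lipschitz bound.
Also, $e^{-Q^m_s(z)/2}$ is the power mean of order $1/s$ of $e^{-\|y-z\|^2/2}$ under $m$, so it is
non-increasing in $s$. Part (iv) follows from $\nu\ge w\mu$.

For (v), fix $r>0$. By compactness, all balls of radius $r$ centered in $K$ have $\mu$-mass at
least some $c_r>0$. Thus $\omega(s)\le r^2+2s\log(1/c_r)$, and $\omega(s)\to0$. By (ii) and (iii),
$0\le\sqrt{Q^\mu_s}-\dist(\cdot,K)\le\sqrt{\omega(s)}$. Multiply by
$\sqrt{Q^\mu_s}+\dist(\cdot,K)\le2\sqrt{Q^\mu_s}$.

For (vi), use $\nabla\log f_s(z)=-s^{-1/2}\,\E[Z\mid y+\sqrt sZ=z]$ with $y\sim\mu$, Jensen's
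inequality, and $\E\|Z\|^{2n}=d(d+2)\cdots(d+2n-2)$. \qed

\subsection{Proof of Lemma~\ref{lem:density}}

Write $v=v_s$ and $H=\nabla v=-I+(\gamma\Sigma^\mu_s-(\gamma-1)\Sigma^\nu_s)/s$. Note that
\[
2s\,\partial_sU_s(z)=-d+\frac\gamma s\,\E^\mu_{s,z}\|y-z\|^2-\frac{\gamma-1}s\,\E^\nu_{s,z}\|y-z\|^2 .
\]
By Lemma~\ref{lem:Q}(ii) and $\Lambda\ge d$, on $\cG(s,\Lambda)$ we have
\begin{equation}\label{eq:local}
\|v\|\le2\gamma\sqrt{\Lambda s},\qquad\|H\|_F\le2\gamma\Lambda,\qquad
|s\,\partial_sU_s|\le\gamma\Lambda .
\end{equation}

\paragraph{Injectivity.}
Suppose $\Psi(z)=\Psi(z')$ with $z,z'\in\cG(s,\Lambda)$. Then
$\|z-z'\|=a\|v(z)-v(z')\|\le\sqrt{\Lambda s}$. By Lemma~\ref{lem:Q}(iii), the segment $[z,z']$
lies in $\cG(s,4\Lambda)$. There $a\|H\|\le8a\gamma\Lambda\le1/2$, by \eqref{eq:local} with
$4\Lambda$ in place of $\Lambda$. Hence $\|z-z'\|\le\frac12\|z-z'\|$, and $z=z'$.

\paragraph{The Jacobian.}
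Fix $z\in\cG(s,\Lambda)$. The matrix $H=s\nabla^2U_s$ is symmetric, and $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$. So $\det\nabla\Psi(z)>0$ and
\begin{equation}\label{eq:jac}
\log\det\nabla\Psi(z)\ge as\,\Delta U_s(z)-4\gamma^2a^2\Lambda^2 .
\end{equation}

\paragraph{The potential.}
For $\theta\in[0,1]$, let $z_\theta=z+\theta av(z)$, $s_\theta=(1-\theta c)s$ and
$J(\theta)=U_{s_\theta}(z_\theta)$. By \eqref{eq:key}, \eqref{eq:local} and $|c-2a|\le a^2$,
\begin{equation}\label{eq:first}
J'(0)=as\|\nabla U_s\|^2-cs\,\partial_sU_s\ge-as\,\Delta U_s(z)-\gamma a^2\Lambda .
\end{equation}
To bound $J''$, put $\varphi_y(\theta)=-\|y-z_\theta\|^2/(2s_\theta)$ and
$\psi^m(\theta)=\log\int e^{\varphi_y(\theta)}m(\dd y)$. Up to an additive constant,
$J=-\frac d2\log s_\theta+\gamma\psi^\mu-(\gamma-1)\psi^\nu$, and the first term is convex in
$\theta$. Set
\[
Y=\frac{y-z_\theta}{\sqrt{s_\theta}},\qquad\tilde v=\frac{av(z)}{\sqrt{s_\theta}},\qquad
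\tilde c=\frac{cs}{s_\theta}.
\]
Differentiation gives
\[
\varphi_y'=\langle Y,\tilde v\rangle-\tfrac12\tilde c\|Y\|^2,\qquad
\varphi_y''=-\|\tilde v-\tilde cY\|^2,\qquad
(\psi^m)''=\E\varphi_y''+\operatorname{Var}\varphi_y',
\]
with moments taken under $\E^m_{s_\theta,z_\theta}$. Since $s_\theta\ge s/2$, we have
$\|\tilde v\|\le3a\gamma\sqrt\Lambda$ and $\tilde c\le4a$. Lemma~\ref{lem:Q}(iii) gives
$Q^m_{s_\theta}(z_\theta)\le4\Lambda s\le8\Lambda s_\theta$. Lemma~\ref{lem:Q}(ii) then gives
$\E\|Y\|^2\le8\Lambda$ and $\E\|Y\|^4\le(11\Lambda)^2$. Therefore
$|(\psi^m)''|\le C\gamma^2a^2\Lambda^2$, and $J''\ge-C\gamma^3a^2\Lambda^2$ on $[0,1]$.

Apply Taylor's formula to $J$ and add \eqref{eq:jac}. The Laplacian terms in \eqref{eq:jac} and
\eqref{eq:first} cancel, leaving
\[
\rho_{s'}(\Psi(z))\det\nabla\Psi(z)\ge\exp(-C\gamma^3a^2\Lambda^2)\,\rho_s(z),
\qquad z\in\cG(s,\Lambda).
\]
As $\Psi$ is injective on this set, the change-of-variables formula proves the lemma. \qed

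\subsection{Proof of Lemma~\ref{lem:contract}}

Write $Q=Q^\mu_s(z)$, $F=F^\mu_s(z)$, $v=v_s(z)$ and $D=Q-\|F\|^2$. By Lemma~\ref{lem:Q}(i) and
(iii),
\[
Q^\mu_{s'}(z+bv+\xi)\le Q-2\langle F,bv+\xi\rangle+\|bv+\xi\|^2
=D+\|F-bv\|^2-2\langle F-bv,\xi\rangle+\|\xi\|^2 .
\]
Now $F-bv=(1-b\gamma)F+b(\gamma-1)F^\nu_s$. The two coefficients are non-negative and have sum at
most one. Convexity and Lemma~\ref{lem:Q}(ii), (iv) give
\begin{align*}
D+\|F-bv\|^2&\le D+(1-b\gamma)(Q-D)+b(\gamma-1)\big(Q+2s\log(1/w)\big)\\
&\le(1-b)Q+b\gamma D+2b\gamma s\log(1/w).
\end{align*}
If $K$ is convex, then $z+F\in K$, so $\|F\|\ge\dist(z,K)$. In general,
$\|F\|^2\ge\dist(z,K)^2-\tr\Sigma^\mu_s$. In both cases Lemma~\ref{lem:Q}(v) yields
\[
\gamma D\le2\gamma\sqrt{\omega(s)Q}+\chi\gamma\tr\Sigma^\mu_s
\le Q/2+2\gamma^2\omega(s)+\chi\gamma\tr\Sigma^\mu_s .
\]
Combining the three displays proves the lemma. \qed

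\subsection{Proof of Lemma~\ref{lem:rec}}

Let $\bar r_k=\sum_{j\ge k}r_j$, which tends to zero, and let $\tilde u_k=u_k+\bar r_k$. Then
$\tilde u_{k+1}\le(1-b_k/2)\tilde u_k+(b_k/2)(2\epsilon_k+\bar r_k)$. For any $\eta>0$ and all
large $k$, this gives $(\tilde u_{k+1}-\eta)_+\le(1-b_k/2)(\tilde u_k-\eta)_+$. Since
$\sum b_k=\infty$, we get $\limsup u_k=\limsup\tilde u_k\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Write $\lambda=\lambda_T$ and $\sigma=\sigma_T$, and let $\phi$ be the density of
$\mathcal N(0,\sigma^2I)$. Expanding the Gaussian kernel shows that $|\log(q_T/\phi)|$ and
$|\log(p_T/\phi)|$ are at most $(\lambda R\|x\|+\lambda^2R^2/2)/\sigma^2$. Also
$\log(\pi_d/\phi)\le\lambda^2\|x\|^2/(2\sigma^2)$. Hence
\[
\log\big(w^{\gamma-1}\cR(x)\big)
=\log\frac{\pi_d}\phi-\gamma\log\frac{q_T}\phi+(\gamma-1)\log\frac{p_T}\phi
\le\frac{\gamma\lambda}{\sigma^2}(\|x\|+R)^2 .
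\]
The hypothesis implies $\sigma^2\ge1/2$. So the right side is at most $1$ on
$\{\|x\|\le\sqrt d+\sqrt{2u}\}$, a set of $\pi_d$-measure at least $1-e^{-u}$. \qed

\section{Proofs for guided DDIM}

\subsection{Proof of Theorem~\ref{thm:ode}}\label{pf:ode}

\paragraph{The comparison.}
By Lemma~\ref{lem:Q}(ii) and (iii), the smooth field $v_s$ has at most linear growth, uniformly
in $s\le s_0$. So the flow map $\Phi_t:z_0\mapsto z_t$ is a diffeomorphism of $\R^d$ for each
$t<T$. Liouville's formula and \eqref{eq:key} give
\[
\frac{\dd}{\dd t}\Big[U_{s(t)}(z_t)+\log\det\nabla\Phi_t(z_0)\Big]
=\frac{|\dot s|}2\big(\|\nabla U_s\|^2+\Delta U_s-2\partial_sU_s\big)(z_t)\ge0 .
\]
Let $\mathfrak m$ be the measure with density $\rho_{s_0}$. It is finite and has the same null
sets as Lebesgue measure. By a change of variables and \eqref{eq:order},
\begin{equation}\label{eq:dom}
(\Phi_t)_\#\mathfrak m\le\rho_{s(t)}\le f_{s(t)},\qquad0\le t<T .
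\end{equation}

\paragraph{Part (a).}
Minkowski's inequality, \eqref{eq:order} and Lemma~\ref{lem:Q}(vi) give
\[
\|\nabla U_s\|_{L^{2n}(\rho_s)}\le2\gamma\,w^{-1/(2n)}\sqrt{(d+2n)/s}.
\]
Let $\ell(s)$ be the length of the part of the path $z_t$ on which $s(t)\le s$. The speed with
respect to $s$ is $\frac12\|\nabla U_s\|$. By \eqref{eq:dom} and Minkowski's integral inequality,
\[
\|\ell(s)\|_{L^{2n}(\mathfrak m)}\le2\gamma\,w^{-1/(2n)}\sqrt{(d+2n)s},
\qquad\text{so}\qquad
\mathfrak m\Big(\ell(s)>2e\gamma\sqrt{(d+2n)s}\Big)\le\frac{e^{-2n}}w .
\]
Take $s=2^{-j}$ and $n=\lceil\log j\rceil$ for large $j$. These bounds are summable in $j$. The
Borel--Cantelli lemma and the monotonicity of $\ell$ give
$\ell(s)=O(\sqrt{s\log\log(1/s)})$ for almost every $z_0$. For such $z_0$, the path has a limit
$z_T=x_T$. The stated rate follows because $s(t)\sim2(T-t)$ and $\|x_t-z_t\|=O(T-t)$.

For bounded continuous $\varphi\ge0$, dominated convergence and \eqref{eq:dom} give
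\[
\int\varphi(z_T)\,\dd\mathfrak m=\lim_{t\to T^-}\int\varphi(z_t)\,\dd\mathfrak m
\le\lim_{s\to0}\int\varphi f_s=\int\varphi\,\dd\mu .
\]
Thus the image of $\mathfrak m$ under $z_0\mapsto z_T$ is at most $\mu$. In particular, $z_T\in K$
almost everywhere.

\paragraph{Part (b).}
Restricted to the event $\{\cR(x_0)\le M\}$, the law of $z_0$ is at most $M\mathfrak m$. On this
event, the law of $x_{T-\delta}$ is therefore at most $Mq_\delta$, and that of $x_T$ is at most
$M\mu$. Together with \eqref{eq:tube}, this proves both bounds. If $\mu(A)=0$, letting
$M\to\infty$ gives $\P(x_T\in A)=0$.

\paragraph{Part (c).}
In Lemma~\ref{lem:contract}, take $s'=s$ and $\xi=0$, and differentiate at $b=0$. This gives
$\langle\nabla Q^\mu_s,v_s\rangle\le-Q^\mu_s/2+\bar\omega(s)$. In the time $\tau=-\log s$, the ODE
is $\dd z/\dd\tau=v_s(z)/2$. Since $Q^\mu_s$ is non-decreasing in $s$,
\[
\frac{\dd}{\dd\tau}Q^\mu_s(z)\le-\frac14Q^\mu_s(z)+\frac12\bar\omega(s).
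\]
As $\tau\to\infty$ we have $\bar\omega(s)\to0$, so $\dist(z_t,K)^2\le Q^\mu_s(z_t)\to0$. The path
is then bounded, and $x_t-z_t\to0$. \qed

\subsection{Proof of the lower bound in Remark~\ref{rem:sharp}}\label{pf:sharp}

Let $\mu$ and $\mu'$ be point masses at $0$ and $-\epsilon e_1$. Put
$\ell=\log\frac{1-w}w$. For $w\le1/3$ we have $\ell\ge\max\{\log2,\frac12\log(1/w)\}$. Use the
variables $\zeta=z_t/\sqrt s=x_t/\sigma_{T-t}$ and $r=\epsilon/\sqrt s$, and let $h$ be the
probability of the target label. Since $v_s(z)=-z+(\gamma-1)(1-h)\epsilon e_1$, the ODE becomes
\[
\frac{\dd\zeta}{\dd r}=(\gamma-1)(1-h)\,e_1,\qquad\log\frac h{1-h}=r\zeta_1+\frac{r^2}2-\ell .
\]
Choose $\epsilon$ so that $r$ equals $r_*=\sqrt{\ell/(2\gamma)}$ at time $T-\delta$. Take $T$ so
large that $\sigma_T^2\ge1/2$ and the initial value of $r$ is at most $r_*/2$.

Suppose that initially $0\le\zeta_1\le\gamma r_*$. Up to time $T-\delta$ we then have
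$\zeta_1\le(2\gamma-1)r_*$. Hence $r\zeta_1+r^2/2\le2\gamma r_*^2=\ell$, and $h\le1/2$. So
$\zeta_1$ increases by at least $(\gamma-1)r_*/4\ge\sqrt{\gamma\ell/128}$, while the other
coordinates do not move. It follows that
\[
\frac{\dist(x_{T-\delta},\lambda_\delta K)^2}{\sigma_\delta^2}
\ge\frac{\gamma\ell}{128}+\sum_{i=2}^d(x_0)_i^2 .
\]
Since $\gamma r_*\ge\sqrt{\log2}$, the condition on $\zeta_1$ has probability at least an absolute
constant. So does the independent event $\sum_{i\ge2}(x_0)_i^2\ge(d-1)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

We first record two properties of the maps \eqref{eq:zstep}. By \eqref{eq:bdd}, $\Psi_k(z)$ is
$(1-a_k)z$ plus a bounded continuous function, with $a_k<1$. Brouwer's fixed point theorem shows
that $\Psi_k$ is \emph{onto}. By Sard's theorem, its Jacobian determinant is then not identically
zero. The determinant is real analytic, so it vanishes only on a closed null set. Elsewhere
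$\Psi_k$ is a local diffeomorphism. Hence \emph{preimages of null sets under $\Psi_k$ are null}.

\subsubsection*{Part (a)}

Fix $r\ge2\gamma R$ and let $B=\{\|z\|\le r\}$. By \eqref{eq:bdd}, every $\Psi_k$ maps $B$ into
itself. With $A=(r+R)^2$, we have $B\subseteq\cG(s_k,A/s_k)$. The hypothesis on the grid says that
$a_k/s_k\to0$. So, by \eqref{eq:steps}, Lemma~\ref{lem:density} applies to $\Psi_k$ with
$\Lambda=A/s_k$ for all $k\ge k_0$, for some $k_0$.

Distribute $\hat z_{k_0}$ according to $\mathfrak m=\mathbf 1_B\,\rho_{s_{k_0}}$. By induction,
the image of $\mathfrak m$ at step $k$ is at most $e^{E_k}\rho_{s_k}$, where
\[
E_k=C\gamma^3A^2\sum_{j=k_0}^{k-1}\frac{a_j^2}{s_j^2}
\le C\gamma^3A^2\sum_{j=k_0}^{k-1}\frac{a_j}{s_j}\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big)
=o(1/s_k).
\]
For $\eta>0$ and all large $k$, it follows from \eqref{eq:order} that
\[
\mathfrak m\big(\dist(\hat z_k,K)>\eta\big)\le e^{E_k}\,\P(\sqrt{s_k}\|Z\|>\eta)
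\le2^{d/2}e^{E_k-\eta^2/(4s_k)}\le e^{-\eta^2/(8s_k)} .
\]
Let $k_n$ be the first index with $s_k\le1/n$. Along $k_n$ the last bound is at most
$e^{-\eta^2n/8}$. The Borel--Cantelli lemma gives $\dist(\hat z_{k_n},K)\to0$ almost everywhere.
For $k_n\le k<k_{n+1}$, \eqref{eq:bdd} and \eqref{eq:steps} give
\[
\|\hat z_k-\hat z_{k_n}\|\le2r\sum_{j=k_n}^{k-1}a_j\le2r\log\frac{s_{k_n}}{s_k}\le\frac{2r}n .
\]
So $\dist(\hat z_k,K)\to0$ for Lebesgue-almost every $\hat z_{k_0}\in B$. Pull the exceptional set
back through $\Psi_{k_0-1},\dots,\Psi_0$, and let $r\to\infty$ along the integers. Finally,
$\hat x_k-\hat z_k\to0$ because the iterates are bounded.

\subsubsection*{Part (b)}

\paragraph{The distribution.}
Let $\theta=(\gamma-1)/\gamma\ge5/6$, so that $\theta+\theta^2/4\ge145/144$. For large $y_*>0$,
define $\alpha,b>0$ by
\[
\alpha=\frac{4y_*}{(\gamma-1)\tanh(y_*/2)},\qquad
b^2=\frac\theta{1+e^{-y_*}}-\frac1{\gamma\alpha}.
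\]
As $y_*\to\infty$ we have $b^2\to\theta$. Fix $y_*$ so large that the points
$u_\pm=(\pm b,\theta/2)$ have norm greater than $1$, and put $c_*=4\alpha$.

For $u\ne0$, let $P_u$ be the uniform law on the closed disc with radius $r$ and center
$(1+r/\|u\|)u$. The unique point of this disc nearest to the origin is $u$. Choose $r$ so small
that the discs for $u_+,u_-,e_1,-e_1,e_2$ are disjoint. Set $w=1/2$ and
\[
\mu=\tfrac12P_{u_+}+\tfrac12P_{u_-},\qquad
\mu'=\tfrac14P_{e_1}+\tfrac14P_{-e_1}+\tfrac12P_{e_2}.
\]
Then $\dist(0,\supp p_0)=1$.

\paragraph{The limiting map.}
For $m\in\{\mu,\nu\}$, let $m_s$ be the probability measure proportional to
$e^{-\|y\|^2/(2s)}m(\dd y)$. As $s\to0$, it concentrates on the points of $\supp m$ nearest to the
origin. Discs with the same $\|u\|$ are rotations of one another, so their relative weights do not
depend on $s$. Hence, weakly,
\[
\mu_s\to\tfrac12\delta_{u_+}+\tfrac12\delta_{u_-},\qquad
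\nu_s\to\tfrac14\delta_{e_1}+\tfrac14\delta_{-e_1}+\tfrac12\delta_{e_2}.
\]
The posterior at $z=s\zeta$ is proportional to $e^{\langle\zeta,y\rangle}m_s(\dd y)$, and all
supports lie in one compact set. Therefore $v_s(s\zeta)\to\nabla V(\zeta)$ locally uniformly in
$\zeta$, where
\[
V(\zeta)=\gamma\log\cosh(b\zeta_1)+\frac{\gamma-1}2\zeta_2
-(\gamma-1)\log\big(\cosh\zeta_1+e^{\zeta_2}\big).
\]
The rescaled iterates $\hat z_k/s_k$ evolve under
\[
\Gamma_k(\zeta)=\frac{s_k}{s_{k+1}}\Big(\zeta+\frac{a_k}{s_k}v_{s_k}(s_k\zeta)\Big).
\]
If $\Delta_k/(T-t_k)^2\to c_*$, then $a_k/s_k\to\alpha$ and $s_k/s_{k+1}\to1$. So $\Gamma_k$
converges locally uniformly to $\Gamma(\zeta)=\zeta+\alpha\nabla V(\zeta)$.

\paragraph{An attracting cycle.}
On the vertical axis,
\[
\nabla V(0,y)=\Big(0,\,-\frac{\gamma-1}2\tanh\frac y2\Big),\qquad
\nabla^2V(0,y)=\operatorname{diag}\Big(\gamma b^2-\frac{\gamma-1}{1+e^y},\;
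-\frac{\gamma-1}{4\cosh^2(y/2)}\Big).
\]
By the choice of $\alpha$, the map $\Gamma$ exchanges $(0,y_*)$ and $(0,-y_*)$. At both points the
second diagonal entry of $\nabla\Gamma$ is $\varrho=1-2y_*/\sinh y_*\in(-1,1)$. By the choice of
$b$, the first diagonal entry vanishes at $(0,-y_*)$. Thus
$\nabla(\Gamma\circ\Gamma)(0,y_*)=\operatorname{diag}(0,\varrho^2)$, which has norm less than one.

It follows that $\Gamma\circ\Gamma$ maps some closed disc $B$ centered at $(0,y_*)$ into the
interior of $B$. By locally uniform convergence, there is $k_0$ such that
$\Gamma_{k+1}\circ\Gamma_k(B)\subseteq B$ for all $k\ge k_0$. If $\hat z_{k_0}\in s_{k_0}B$, the
sequence $\hat z_k/s_k$ is therefore bounded, and $\hat x_k\to0$. The map
$\hat x_0\mapsto\hat z_{k_0}$ is continuous and onto. So the preimage of the interior of
$s_{k_0}B$ is a non-empty open set, as required.

\subsubsection*{Part (c)}

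By \eqref{eq:kappa}, $a_k\le1/\gamma$. Apply Lemma~\ref{lem:contract} with $b=a_k$, $\xi=0$ and
$\chi=0$. Lemma~\ref{lem:rec} gives $Q^\mu_{s_k}(\hat z_k)\to0$. Hence $\dist(\hat z_k,K)\to0$, and
the same holds for $\hat x_k$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

Let $\cG_k=\{z:Q^\mu_{s_k}(z)\le8\Lambda_0s_k\}$. By Lemma~\ref{lem:Q}(iv),
$\cG_k\subseteq\cG(s_k,16\Lambda_0)$. We first show that $\cG_k$ carries almost all the mass of
$f_{s_k}$. By Lemma~\ref{lem:Q}(ii) and the Cauchy--Schwarz inequality,
\[
\frac{Q^\mu_s(z)}s\ge\frac{(\|z\|-R)_+^2}s\ge\frac{\|z\|^2}{s+R^2}-1 .
\]
Now $f_s=(2\pi s)^{-d/2}e^{-Q^\mu_s/(2s)}$, and $s_k\ge2\delta$ for $k\le N$. Hence
\begin{equation}\label{eq:good}
f_{s_k}(\cG_k^c)\le e^{-2\Lambda_0}\int(2\pi s_k)^{-d/2}e^{-Q^\mu_{s_k}/(4s_k)}
\le e^{-2\Lambda_0+1/4}\Big(2+\frac{R^2}\delta\Big)^{d/2}\le e^{-\Lambda_0}.
\end{equation}

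By \eqref{eq:steps} and \eqref{eq:kappa},
$\sum_{k<N}a_k^2\le2\kappa\log(s_0/s_N)\le4\kappa\Theta$. If $c_0$ is small enough, then
Lemma~\ref{lem:density} applies at every step with $\Lambda=16\Lambda_0$, and the product of its
factors over all steps is at most $2$.

Let $\Omega_k$ be the event that $\cR(\hat x_0)\le M$ and $\hat z_j\in\cG_j$ for all $j<k$.
Restricted to $\Omega_0$, the law of $\hat z_0$ is at most $M\rho_{s_0}$. By induction with
Lemma~\ref{lem:density}, the law of $\hat z_k$ restricted to $\Omega_k$ is at most
$2M\rho_{s_k}\le2Mf_{s_k}$. So \eqref{eq:good} gives
$\P(\Omega_k\setminus\Omega_{k+1})\le2Me^{-\Lambda_0}\le e^{-u}/N$. Therefore
$\P(\Omega_N^c)\le\einit(M)+e^{-u}$. Finally, \eqref{eq:tube} gives
$\P(\Omega_N,\ \hat x_N\notin\cT_\delta(M,u))\le2e^{-u}$. \qed

\section{Proofs for guided DDPM}

\subsection{Proof of Theorem~\ref{thm:ddpm}}\label{pf:ddpm}

Put $b_k=2a_k$, which is at most $1/\gamma$ by \eqref{eq:kappa}. Write $Q_k,F_k,\Sigma_k,v_k$ for
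the values of $Q^\mu_{s_k},F^\mu_{s_k},\Sigma^\mu_{s_k},v_{s_k}$ at $\hat z_k$.
Lemma~\ref{lem:contract} applied to \eqref{eq:zsde} gives
\[
Q_{k+1}\le\Big(1-\frac{b_k}2\Big)Q_k+b_k\bar\omega(s_k)+r_k,\qquad
r_k=\chi\gamma b_k\tr\Sigma_k-2\langle F_k-b_kv_k,\xi_k\rangle+\|\xi_k\|^2 .
\]
We show that $\sum r_k$ converges almost surely. Lemma~\ref{lem:rec} then gives $Q_k\to0$, and the
theorem follows from $\dist(\hat z_k,K)^2\le Q_k$.

\paragraph{The noise terms.}
First, $\sum_k\E\|\xi_k\|^2=ds_0<\infty$. Next, \eqref{eq:bdd} and convexity give
\[
\E\|\hat z_{k+1}\|^2\le(1-b_k)\E\|\hat z_k\|^2+4b_k\gamma^2R^2+d(s_k-s_{k+1}),
\]
so $\sup_k\E\|\hat z_k\|^2<\infty$. Also $\|F_k-b_kv_k\|\le\|\hat z_k\|+R$, by the formula for
$F-bv$ in the proof of Lemma~\ref{lem:contract}. The partial sums of
$\sum_k\langle F_k-b_kv_k,\xi_k\rangle$ thus form an $L^2$-bounded martingale, which converges
almost surely. In case (ii) we have $\chi=0$, and the proof is complete.

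\paragraph{The covariance term.}
Assume (i), and let $k\ge1$. The posterior mean $\bar y(z)=z+F^\mu_{s_k}(z)$ satisfies
$\|\bar y\|\le R$ and $\operatorname{div}\bar y=\tr\Sigma^\mu_{s_k}/s_k$. Given $\hat z_{k-1}$, the
point $\hat z_k$ is a constant plus $\sqrt{s_{k-1}-s_k}\,Z_{k-1}$. Gaussian integration by parts
gives
\[
\E\tr\Sigma_k=\frac{s_k}{\sqrt{s_{k-1}-s_k}}\,\E\langle Z_{k-1},\bar y(\hat z_k)\rangle
\le\frac{R\sqrt d\,s_k}{\sqrt{s_{k-1}-s_k}} .
\]
We have $s_{k-1}-s_k\ge2\Delta_{k-1}$ and $T-t_{k-1}\ge s_k/(2e^{2T})$. By (i), it follows that
$\E\tr\Sigma_k\le A\,s_k^{1-\beta/2}$ for some $A$ independent of $k$. Since
$b_ks_k\le2(s_k-s_{k+1})$ and $\beta<2$,
\[
\sum_{k\ge1}b_k\,\E\tr\Sigma_k\le2A\sum_{k\ge1}(s_k-s_{k+1})s_k^{-\beta/2}
\le2A\int_0^{s_0}s^{-\beta/2}\,\dd s<\infty .
\]
Hence $\sum b_k\tr\Sigma_k<\infty$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:learned}}\label{pf:learned}

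All path laws below are on $[0,T-\delta]$. Let $\P^\gamma$ be the law of \eqref{eq:sde} started
from $\pi_d$, with expectation $\E^\gamma$. For $m\in\{\mu,\nu\}$, let $\Q^m$ be the law of the
time-reversed forward process with $y_0\sim m$. Then $\Q^\nu\ge w\Q^\mu$. Under $\Q^\mu$, the path
solves \eqref{eq:sde} with $\gamma=1$ and $x_0\sim q_T$.

\paragraph{Comparison of path laws.}
Let $H_t=\nabla\log h_{T-t}(x_t)$. By Assumption~\ref{ass:bounded}, it is bounded on
$[0,T-\delta]$. Both $\log q_t$ and $\log p_t$ solve
$\partial_t\psi=d+\langle x,\nabla\psi\rangle+\Delta\psi+\|\nabla\psi\|^2$. As in
\cite[Lemma~1]{azan}, It\^o's formula under $\Q^\mu$ therefore gives
\[
\dd\log h_{T-t}(x_t)=\|H_t\|^2\,\dd t+\sqrt2\,\langle H_t,\dd B_t\rangle .
\]
The drift under $\P^\gamma$ has the extra term $2(\gamma-1)H_t$. By Girsanov's theorem,
\begin{align}
\frac{\dd\P^\gamma}{\dd\Q^\mu}
&=\frac{\pi_d(x_0)}{q_T(x_0)}\exp\Big(\sqrt2(\gamma-1)\int\langle H_t,\dd B_t\rangle
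-(\gamma-1)^2\int\|H_t\|^2\dd t\Big)\notag\\
&=\cR(x_0)\,h_\delta(x_{T-\delta})^{\gamma-1}
\exp\Big(-\gamma(\gamma-1)\int\|H_t\|^2\dd t\Big)\le\cR(x_0).\label{eq:path}
\end{align}
With $\Omega=\{\cR(x_0)\le M\}$, we obtain
\begin{equation}\label{eq:pathdom}
\mathbf 1_\Omega\,\P^\gamma\le M\,\Q^\mu\le(M/w)\,\Q^\nu .
\end{equation}

\paragraph{Moments of the discretization error.}
Define
\[
\cD^\mu=\sum_{k<N}\int_{t_k}^{t_{k+1}}
\|\nabla\log q_{T-t}(x_t)-\nabla\log q_{T-t_k}(x_{t_k})\|^2\,\dd t,
\]
and define $\cD^\nu$ in the same way with $p$ in place of $q$. We claim that, for integers
$n\ge1$,
\begin{equation}\label{eq:moment}
\|\cD^m\|_{L^n(\Q^m)}\le C\kappa n^2(d+n)\Theta .
\end{equation}
We prove this for $\mu$; the proof for $\nu$ is identical. Let $X_t=\nabla\log f_{s(t)}(z_t)$, so
that $\nabla\log q_{T-t}(x_t)=e^{T-t}X_t$. Under $\Q^\mu$, the process $X_t$ is a martingale. This
follows from the Markov property and the identity
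$\nabla f_s=\nabla f_{s'}*\mathcal N(0,(s-s')I)$ for $s'<s$. Lemma~\ref{lem:Q}(vi) gives
$\|X_t\|_{L^{2n}}^2\le(d+2n)/s(t)$.

For $t\in[t_k,t_{k+1}]$,
\[
\|e^{T-t}X_t-e^{T-t_k}X_{t_k}\|\le e^{T-t_k}\big(\|X_t-X_{t_k}\|+\Delta_k\|X_{t_k}\|\big).
\]
Also $\Delta_ke^{2(T-t_k)}=\Delta_ks_k/\sigma_{T-t_k}^2\le2\kappa s_k$ by \eqref{eq:kappa}. Hence
\[
\cD^\mu\le4\kappa\int_0^1\sum_{k<N}s_k\|X_{t_k+\theta\Delta_k}-X_{t_k}\|^2\,\dd\theta
+4\kappa\sum_{k<N}\Delta_k^2s_k\|X_{t_k}\|^2 .
\]
The last sum has $L^n$ norm at most $T(d+2n)$.

For the first sum, fix $\theta$ and group the indices into blocks $\{k:2^j\le s_k<2^{j+1}\}$. At
most $C\Theta$ blocks are non-empty. Since $\kappa\le1/8$, we have $s_{k+1}\ge s_k/2$, so the noise
level at the end of block $j$ is at least $2^{j-1}$. Burkholder's inequality \cite{burk} states
that, for a finite Hilbert-space-valued martingale and $p\ge2$, the $L^p$ norm of the square
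function is at most $p-1$ times that of the final value. The increments in one block are over
non-overlapping intervals. Taking $p=2n$, the block therefore contributes at most
$2^{j+1}(2n)^2(d+2n)/2^{j-1}=16n^2(d+2n)$ to the $L^n$ norm. Summing over blocks and integrating in
$\theta$ proves \eqref{eq:moment}.

Take $n=\lceil L\rceil$, so that $(M/w)^{1/n}\le e$. Jensen's inequality, \eqref{eq:pathdom} and
\eqref{eq:moment} give
\begin{equation}\label{eq:transfer}
\E^\gamma[\mathbf 1_\Omega\cD^m]\le(M/w)^{1/n}\|\cD^m\|_{L^n(\Q^m)}\le C\kappa L^2(d+L)\Theta .
\end{equation}

\paragraph{Conclusion.}
The learned scheme consists of the grid values of the process
\[
\dd\tilde x_t=(\tilde x_t+2\hat S_k(\tilde x_{t_k}))\,\dd t+\sqrt2\,\dd B_t,
\qquad t\in[t_k,t_{k+1}].
\]
Let $\hat\P_x$ and $\P^\gamma_x$ be the laws of this process and of \eqref{eq:sde}, both started
at $x$. Given the start of a step, the two drifts on that step are Lipschitz in space. Girsanov's
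theorem on each step and the chain rule for relative entropy give, as in \cite{chen,benton},
\[
\mathrm{KL}(\P^\gamma_x\,\|\,\hat\P_x)\le\E^\gamma_x\sum_{k<N}\int_{t_k}^{t_{k+1}}
\|S_{T-t}(x_t)-\hat S_k(x_{t_k})\|^2\,\dd t .
\]
Split the difference into the estimation error at $t_k$ and the increments of the two scores. By
\eqref{eq:pathdom},
\[
\int_{\{\cR\le M\}}\mathrm{KL}(\P^\gamma_x\,\|\,\hat\P_x)\,\pi_d(\dd x)
\le3M\escore^2+3\gamma^2\,\E^\gamma\big[\mathbf 1_\Omega(\cD^\mu+\cD^\nu)\big].
\]
Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{eq:transfer} now yield
\[
\int_{\{\cR\le M\}}\mathrm{TV}(\P^\gamma_x,\hat\P_x)\,\pi_d(\dd x)
\le2\sqrt M\,\escore+C\gamma L\sqrt{\kappa(d+L)\Theta}.
\]
The remaining initial points have probability $\einit(M)$. This proves the total variation bound.
Finally, \eqref{eq:pathdom} and \eqref{eq:tube} give
$\P^\gamma(\Omega,\ x_{T-\delta}\notin\cT_\delta(M,u))\le e^{-u}$. Adding the last display and
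$\einit(M)$ proves the second bound. \qed

\end{document}
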